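# The Nearest Low-Dimensional Euclidean Distance Matrix Problem on 26 or More Points Has No Exact Semidefinite Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Yuan studied a Lagrangian dual of the problem of finding the Euclidean Distance Matrix (EDM) of embedding dimension at most $r$ that is nearest to a given $n\times n$ matrix, and gave a condition under which the duality gap vanishes. We show that passing to a stronger semidefinite dual cannot make such a result unconditional. For every $n\ge 26$ and every $1\le r\le n-2$, no semidefinite dual in which the data enter affinely is exact on all inputs, whatever its size. No complexity assumption is used. The same constructions show that, for every fixed $r\ge2$, deciding whether the Qi–Yuan gap is zero is complete for the existential theory of the reals. For $r=1$ and $r=n-2$, deciding whether a given feasible matrix can be improved is complete for the same class. All results hold with no missing entries, with unit weights, and for inputs that are themselves EDMs.

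**AMS subject classifications.** 90C22, 90C26, 90C46, 68Q17

**Keywords:** Euclidean distance matrix, Lagrangian duality, spectrahedral shadow, copositive matrix, existential theory of the reals.

## 1 Introduction

Fitting a low-dimensional configuration to squared distances by least squares is a nonconvex problem. Nevertheless, Qi and Yuan [14] showed that a convex dual sometimes solves it exactly. Can their dual be strengthened so that it always does? Can one at least recognize the instances on which it does? This paper gives lower bounds for both tasks.

**(a) The problem.** Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices and $\mathcal S^n_h$ its subspace of matrices with zero diagonal. All norms are Euclidean or Frobenius. Let $\mathcal E^n(r)$ be the set of matrices $(\|x_i-x_j\|^2)$ with $x_1,\dots,x_n\in\mathbb R^r$, and let $\mathcal E^n:=\mathcal E^n(n-1)$ be the convex cone of all EDMs. For $D\in\mathcal S_h^n$ we consider

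$$v_p(D):=\min\{\tfrac12\|Y-D\|^2:\ Y\in\mathcal E^n(r)\},\tag{1}$$

which is also known as s-stress minimization. Its set of optimal solutions is denoted by $\Pi(D)$. We call $D$ a *strict EDM* if it lies in the interior of $\mathcal E^n$, that is, if it comes from $n$ affinely independent points. For such data, (1) is a pure dimension reduction problem.

**(b) Lagrangian and semidefinite duals.** Let $e$ be the vector of ones, $J:=I-ee^T/n$, and

$$\mathcal K_+^n(r):=\{X\in\mathcal S^n:\ JXJ\succeq0,\ \operatorname{rank}(JXJ)\le r\}.$$

The dual of [14] is $v_d(D):=\max_y-\theta(y)$, where

$$-\theta(y):=\min\{\tfrac12\|X+D\|^2-\langle\operatorname{diag}(X),y\rangle:\ X\in\mathcal K^n_+(r)\}.\tag{2}$$

The maximum is attained [14, Prop. 4.1]. If (2) has a minimizer with zero diagonal at an optimal $y$, then $v_p(D)=v_d(D)$ [14, Thm. 4.2].

A *spectrahedral shadow*, or *shadow*, is an affine image of the solution set of a Linear Matrix Inequality (LMI). For fixed $n$ and $r$, a *semidefinite dual* of (1) is a lower bound on $v_p$ of the form

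$$v(D)=\tfrac12\|D\|^2-\inf\{t:\ (D,t)\in\mathcal Z\},\qquad \mathcal Z\subset\mathcal S_h^n\times\mathbb R\ \text{ a shadow}.\tag{3}$$

Thus, apart from the constant term of the objective, the data enter affinely. The LMI may have any size and any real coefficients. The dual is *exact at $D$* if $v(D)=v_p(D)$.

The bound $v_d$ has the form (3), as we check in Sect. 2. So does every sum-of-squares relaxation of fixed degree in the coordinates of the points. So does every relaxation that replaces the set $\{(Y,\frac12\|Y\|^2):Y\in\mathcal E^n(r)\}$ by a shadow containing it.

**(c) Earlier work.** For incomplete data, exact realization is NP-hard by Saxe [15]. In the plane it is $\exists\mathbb R$-complete by Schaefer [16]. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. For complete data exact realization is easy, so these results do not apply directly to (1).

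Cayton and Dasgupta [5] proved NP-hardness of fitting complete dissimilarities on the line for a family of loss functions, and Demaine et al. [7] proved it for the Kamada–Kawai objective. The s-stress can have nonglobal local minimizers [19, 6], which disappear for exact data when one extra dimension is allowed [20]. Dual methods for low-rank EDM projection continue to be developed [10]. To our knowledge, none of this work excludes an exact dual whose size grows with $n$, or gives $\exists\mathbb R$-hardness for (1).

Scheiderer [18] found the first convex semialgebraic sets that are not shadows, and Fawzi [8] obtained a result of this kind for separable quantum states. We rely on the theorem of Bodirsky, Kummer and Thom [4] on the copositive cone. For $r=1$, the objective of (1) resembles a separable quartic plus a quadratic, whose nonnegativity is NP-hard to decide [1].

**(d) Our approach and main contributions.** We prove the following, with all inputs restricted to strict EDMs.

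1. For $n\ge26$ and $1\le r\le n-1$, a semidefinite dual that is exact at all inputs exists only in the convex case $r=n-1$ (Thm. 5.1).
2. Let $r\ge 2$ be fixed, or let $r=r(n)$ be computable in polynomial time with $2\le r(n)\le n-3$. Then deciding whether $v_p(D)=v_d(D)$ is $\exists\mathbb R$-complete, and so is deciding whether $v_p(D)\le t$ (Thm. 3.3).
3. For $r=1$ and for $r=n-2$, deciding whether a given feasible matrix fails to be optimal is $\exists\mathbb R$-complete (Thm. 4.5). By comparison, exact realization on the line with rational lengths lies in NP.

The difficulty is that the quartic part of the s-stress is fixed, and the data control only its quadratic part. For $2\le r\le n-3$ we use the description in [14] of the projection onto $\mathcal K^n_+(r)$. A multiple eigenvalue makes the minimizers of (2) a Grassmannian, and we arrange that the zero-diagonal condition cuts a prescribed planar linkage out of it.

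For $r=1$ and $r=n-2$ we construct a degenerate global minimizer, at which the objective grows only to sixth order along a submanifold. A small change of the data then creates any prescribed fourth-order term, up to scale. The idea of encoding real algebra in a Taylor expansion at a very small scale also appears in [12].

**(e) Organization of the paper.** Sect. 2 collects facts about EDMs and shadows. Sects. 3 and 4 give the two constructions and the complexity results. Sect. 5 proves that exact duals do not exist, and Sect. 6 concludes.

## 2 Preliminaries

Let $V:=e^\perp$ and $\mathcal S(V):=\{G\in\mathcal S^n:Ge=0\}$. We identify $\mathcal S(V)$ with the quadratic forms on $V$, and write $G[x]:=x^TGx$ and $G[x,y]:=x^TGy$. The entrywise product is denoted by $\circ$, and $P_T$ is the orthogonal projector onto a subspace $T$. The map

$$\Delta(G):=\operatorname{diag}(G)e^T+e\operatorname{diag}(G)^T-2G$$

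is a linear bijection from $\mathcal S(V)$ to $\mathcal S^n_h$, with inverse $Y\mapsto -JYJ/2$. It sends the positive semidefinite matrices of rank at most $r$ onto $\mathcal E^n(r)$, and the positive definite forms on $V$ onto the strict EDMs.

Let $\operatorname{off}(X)$ be $X$ with its diagonal set to zero, and put

$$\psi(x):=\|\operatorname{off}(xx^T)\|=\Big(\|x\|^4-\sum_i x_i^4\Big)^{1/2}.$$

This is positive on $V\setminus\{0\}$. The cone $\mathcal E^n$ is the intersection of the half-spaces $\langle Y,\operatorname{off}(xx^T)\rangle\le0$ for $x\in V$, and its boundary is $\mathcal E^n(n-2)$. Hence, for a strict EDM $D=\Delta(B)$,

$$\operatorname{dist}(D,\mathcal E^n(n-2))=\min_{x\in V\setminus\{0\}}2B[x]/\psi(x).\tag{4}$$

By [14, Prop. 3.3], the nearest points to $X$ in $\mathcal K^n_+(r)$ are the matrices

$$Z+(X-JXJ),\tag{5}$$

where $Z$ is a positive semidefinite matrix of rank at most $r$ nearest to $JXJ$. The minimizers of (2) are these points for $X=-D+\operatorname{Diag}(y)$. With eigenvalues in nonincreasing order, it follows that

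$$2\theta(y)+\|D\|^2=\|X-JXJ\|^2+\sum_{i\le r}\max\{\lambda_i(JXJ),0\}^2 .$$

The epigraph of the right-hand side is a shadow [2, Sect. 4.2], so $v_d$ has the form (3).

Shadows are preserved by finite intersections and sums, by affine images and preimages, and by taking interiors and closures. The dual cone $\mathcal Z^*:=\{A:\langle A,Z\rangle\ge0\ \forall Z\in\mathcal Z\}$ of a shadow is also a shadow. See [13] for these facts.

**Lemma 2.1** [4] *The copositive cone $\mathrm{COP}_5:=\{A\in\mathcal S^5: A[q]\ge0\ \forall q\ge0\}$ is not a shadow.*

Define the finite convex function

$$\Xi(D):=\tfrac12\|D\|^2-v_p(D)=\max_{Y\in\mathcal E^n(r)}\{\langle D,Y\rangle-\tfrac12\|Y\|^2\},$$

and let $\Omega:=\{(D,t):D\in\mathcal E^n,\ t\ge\Xi(D)\}$.

**Lemma 2.2** *Suppose that some semidefinite dual is exact at every strict EDM. Then the following sets are shadows:*

*(i) $\Omega$;*

*(ii) $\operatorname{conv}\Pi(D)$, for each strict EDM $D$;*

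*(iii) $\{D\in\mathcal E^n:Y\in\Pi(D)\}$, for each $Y\in\mathcal E^n(r)$.*

**Proof.** (i) Since $\Xi$ is continuous, $\Omega$ is the closure of $(\mathcal Z+\{0\}\times\mathbb R_+)\cap(\operatorname{int}\mathcal E^n\times\mathbb R)$.

(ii) Locally, the maximum defining $\Xi$ can be taken over a compact set. Danskin's theorem therefore gives $\partial\Xi(D)=\operatorname{conv}\Pi(D)$. Since $D$ is interior to $\mathcal E^n$, we have $Y\in\partial\Xi(D)$ exactly when $(-Y,1)\in(\Omega-(D,\Xi(D)))^*$.

(iii) This is the preimage of $\Omega$ under the affine map $D\mapsto(D,\langle D,Y\rangle-\frac12\|Y\|^2)$. $\square$

The next lemma is needed only for $r=n-2$. It is a version for convex sets of the lower semicontinuity of positive semidefinite rank [9].

**Lemma 2.3** *Let $\mathcal C_j$ be nonempty compact shadows defined by LMIs of bounded size. If they converge in the Hausdorff metric to a compact set $\mathcal C$, then $\mathcal C$ is a shadow.*

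**Proof.** Fix $j$ and write $\mathcal C_j=\operatorname{cl}\pi(\{y:\mathcal A(y)\succeq0\})$, with $\pi$ and $\mathcal A$ affine and with $\mathcal A$ of the least possible size. Size zero is allowed. Restrict $y$ to the affine hull of the feasible set and put the origin in its relative interior. Then $\ker\mathcal A(0)\subset\ker\mathcal A(y)$ for all $y$. By minimality $\mathcal A(0)\succ0$, and we may assume $\mathcal A(0)=I$.

Let $\mathcal A_0$ and $\pi_0$ be the linear parts, and suppose that $\mathcal A_0(h)\succeq0$. Then $\pi_0(h)=0$, because $\mathcal C_j$ is bounded. If $\mathcal A_0(h)\ne0$, let $\mathcal A'$ be the compression of $\mathcal A$ to $\ker\mathcal A_0(h)$. Whenever $\mathcal A'(y)\succ0$, we have $\mathcal A(y+th)\succeq0$ for large $t$. Such $y$ are dense in $\{\mathcal A'\succeq0\}$, so $\mathcal A'$ gives a smaller description of $\mathcal C_j$. This is impossible, and hence $\mathcal A_0(h)=0$.

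After factoring out $\ker\mathcal A_0$, we obtain $\mathcal C_j=\pi_j(\mathcal B_j)$. Here $\pi_j$ is affine, $\mathcal U_j$ is a linear space of matrices, and $\mathcal B_j=\{X\in\mathcal U_j:I+X\succeq0\}$ is compact. Move the origin to the maximizer of $\det(I+X)$ on $\mathcal B_j$ and normalize again by a congruence. Then all matrices in $\mathcal U_j$ have trace zero.

The sets $\mathcal B_j$ are now uniformly bounded, and each contains the unit ball of $\mathcal U_j$. Consequently the affine maps $\pi_j\circ P_{\mathcal U_j}$ are uniformly bounded. Along a subsequence the matrix size is constant, $\mathcal U_j\to\mathcal U$, and these maps converge to some $\pi$. Since $0$ is strictly feasible, $\mathcal B_j\to\mathcal B:=\{X\in\mathcal U:I+X\succeq0\}$. Thus $\mathcal C=\pi(\mathcal B)$. $\square$

Both complexity results start from the following theorem of Schaefer.

**Lemma 2.4** [16] *It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be mapped to $\mathbb R^2$, not necessarily injectively, so that every edge has length one.*

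## 3 Instances with Zero Duality Gap for $2\le r\le n-3$

Let $V=T_1\oplus T\oplus T_2$ be an orthogonal decomposition. Let $1\le k\le\dim T$, $r=k+\dim T_1$, and $0\le\beta\in\mathbb R^n$. Put $\mu:=1-1/(2n)$ and

$$M:=2P_{T_1}+P_T+\mu P_{T_2},\qquad b:=2\operatorname{diag}(P_{T_1})+\beta,$$

$$\widehat D:=be^T+eb^T-2M,\qquad \bar y:=-\operatorname{diag}(\widehat D),\qquad D:=\widehat D+\operatorname{Diag}(\bar y).$$

Let $\mathcal G$ be the set of orthogonal projectors of rank $k$ with range in $T$.

**Lemma 3.1** *(i) $D$ is a strict EDM.*

*(ii) The matrices $Y\in\mathcal E^n(r)$ with $\frac12\|Y-D\|^2=-\theta(\bar y)$ are exactly the matrices $\Delta(2P_{T_1}+P)$ with $P\in\mathcal G$ and $\operatorname{diag}(P)=\beta$.*

*(iii) If $\beta=\operatorname{diag}(Z)$ for some $0\preceq Z\preceq P_T$ of trace $k$, then*

$$v_d(D)=-\theta(\bar y)=2(\dim T-k)+2\mu^2\dim T_2-\tfrac12\|\bar y\|^2 .$$

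**Proof.** (i) Entrywise, $b-\operatorname{diag}(M)\ge-\operatorname{diag}(J)=-(1-1/n)e$. Hence

$$-JDJ/2=M+J\operatorname{Diag}(b-\operatorname{diag}(M))J\succeq(\mu-1+1/n)J=J/(2n).$$

(ii) We have $-D+\operatorname{Diag}(\bar y)=-\widehat D$ and $-J\widehat DJ=2M$. By (5), the minimizers of (2) at $\bar y$ are

$$X_P=2(2P_{T_1}+P)-be^T-eb^T,\qquad P\in\mathcal G.$$

They satisfy $\operatorname{diag}(X_P)=2(\operatorname{diag}(P)-\beta)$. A matrix $Y$ is feasible and attains $-\theta(\bar y)$ exactly when $-Y$ is such a minimizer with zero diagonal. In that case $Y=\Delta(2P_{T_1}+P)$.

(iii) The eigenvalues of $Z$ on $T$ lie in $[0,1]$ and sum to $k$, so $Z$ is a convex combination of elements of $\mathcal G$. For every $y$ and every $P\in\mathcal G$,

$$-\theta(y)\le-\theta(\bar y)-\langle\operatorname{diag}(X_P),y-\bar y\rangle .$$

Averaging gives $-\theta(y)\le-\theta(\bar y)$. The stated value follows from $-\theta(\bar y)=\frac12\|X_P+\widehat D\|^2-\frac12\|\bar y\|^2$. $\square$

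By a *linkage* we mean a subspace $L\subset\mathbb R^N$ together with a positive vector $c\in\mathbb R^N$. A *realization in $\mathbb R^s$* is an $N\times s$ matrix $X$ with columns in $L$ and $\operatorname{diag}(XX^T)=c$. Its rows are the bars, and $L$ records the linear relations among them.

**Proposition 3.2** *Let $(L,c)$ be a linkage that has a realization in some dimension, and let $\ell=\dim L$. Let $n\ge\max\{N+6,2\ell+2\}$ and $2\le r\le n-3$. There is a strict EDM $D$ of order $n$ with the following properties.*

*(i) $v_p(D)=v_d(D)$ if and only if the linkage has a realization in $\mathbb R^2$.*

*(ii) In that case, an affine map sends $\Pi(D)$ onto $\{XX^T: X\text{ is a realization in }\mathbb R^2\}$.*

*If $L$ and $c$ are rational, then $D$ and $v_d(D)$ are rational and computable in time polynomial in $n$ and the input length.*

**Proof.** We add six bars. Two make the rows sum to zero, and four complete them to a tight frame. Let

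$$T:=\{(x,\ \tau,\ -\tau-e^Tx,\ \xi,\ -\xi,\ \eta,\ -\eta,\ 0,\dots,0):\ x\in L,\ \tau,\xi,\eta\in\mathbb R\}\subset V,$$

so that $\dim T=\ell+3$. Put $C:=e^Tc$, $C':=(2N+1)C$, and

$$\hat c:=(c,NC,NC,C',C',C',C',0,\dots,0),\qquad \beta_0:=\frac{2\hat c}{5C'}.$$

Let $X$ be a realization in $\mathbb R^s$, where we may assume $s\ge2$. The sum $\bar x$ of its rows has norm at most $\sqrt{NC}$. Hence there is $\tau\in\mathbb R^s$ with $\|\tau\|^2=\|\tau+\bar x\|^2=NC$. Append the rows $\tau$ and $-\tau-\bar x$. The squared norms of these $N+2$ rows sum to $C'$.

Next append rows $\pm\xi,\pm\eta$ of squared norm $C'$, and then zero rows. The result is a matrix $\widehat X$ with columns in $T$. The matrix $Z:=2\widehat X\widehat X^T/(5C')$ has diagonal $\beta_0$ and trace $2$. We use two choices of $\xi$ and $\eta$.

First, take them along two new orthogonal axes. Then all eigenvalues of $Z$ are at most $4/5$, so $0\preceq Z\preceq P_T$. Call this matrix $Z_0$.

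Second, if $s=2$, regard the rows as complex numbers. The sum of the squares of the first $N+2$ rows has modulus at most $C'$, while $2\xi^2+2\eta^2$ can be any number of modulus at most $4C'$. So we can make the sum of the squares of all rows vanish. The two columns of $\widehat X$ are then orthogonal and of equal norm, and $Z$ is a projector of rank two.

Conversely, the leading $N\times N$ block of any rank-two projector with range in $T$ and diagonal $\beta_0$ equals $2XX^T/(5C')$ for a planar realization $X$.

We now apply Lemma 3.1 in one of two ways.

- If $r\le n-\ell-2$, take $k=2$ and $\beta=\beta_0$.
- Otherwise $r\ge n-\ell-1\ge\ell+1$. Take $k=\ell+1$ and $\beta=\operatorname{diag}(P_T-Z_0)\ge0$. The map $P\mapsto P_T-P$ matches the projectors of rank $k$ and diagonal $\beta$ with those of rank two and diagonal $\beta_0$.

In both cases $0\le r-k\le n-1-\dim T$, so a subspace $T_1\subset V\cap T^\perp$ of dimension $r-k$ exists. It can be chosen rational when $L$ is rational. Lemma 3.1(iii) applies with $Z_0$ or $P_T-Z_0$, and Lemma 3.1(ii) then gives both claims. $\square$

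**Theorem 3.3** *Let $r=r(n)$ be computable in time polynomial in $n$, with $2\le r(n)\le n-3$ for all large $n$. Given a rational strict EDM $D$ and a rational number $t$, each of the following questions is $\exists\mathbb R$-complete:*

*(i) Is $v_p(D)=v_d(D)$?*

*(ii) Is $v_p(D)\le t$?*

**Proof.** Question (ii) is an existential sentence in the coordinates of the points. For (i), quantify also over $y$ and a spectral decomposition of $J(-D+\operatorname{Diag}(y))J$, and require that the objective value equal $-\theta(y)$. This is correct because the dual optimum is attained.

For hardness, take a graph with $N\ge 1$ edges and orient them arbitrarily. Let $L$ consist of the vectors $(x_i-x_j)_{ij}$ indexed by the edges, and let $c=e$. A regular simplex realizes this linkage, and its planar realizations are those of Lemma 2.4. Apply Prop. 3.2 and set $t=v_d(D)$. $\square$

The reduction also supplies a rational dual optimum $\bar y$. Thus the hypothesis of [14, Thm. 4.2] is $\exists\mathbb R$-hard to test even after the dual has been solved exactly.

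## 4 Degenerate Minimizers for $r=1$ and $r=n-2$

### 4.1 A Common Reformulation

Let $n\ge4$ and $r\in\{1,n-2\}$. Suppose that $0\ne a\in V$ and $S\in\mathcal S(V)$ satisfy

$$Sa=0,\qquad\|S\|\le\|a\|^2/n^2.\tag{6}$$

For $x\in V$ define

$$F_S(x):=\sum_i(x_i^2-a_i^2)^2+S[x]+\chi(x),\qquad
\chi(x):=\begin{cases}\frac3n(\|x\|^2-\|a\|^2)^2,&r=1,\\[2pt] (\psi(x)-\psi(a))^2,&r=n-2.\end{cases}$$

For $r=1$, define $D,Y\in\mathcal S^n_h$ by

$$D_{ij}:=a_i^2+a_j^2+\tfrac2n\|a\|^2+\tfrac n2S_{ij}\quad(i\ne j),\qquad Y:=\Delta(aa^T).\tag{7}$$

For $r=n-2$, let $B[x]:=2\sum_i(\|a\|^2-a_i^2)x_i^2+S[x]$ on $V$, and define

$$D:=\Delta(B),\qquad Y:=D+4\operatorname{off}(aa^T).\tag{8}$$

**Lemma 4.1** *In both cases $D$ is a strict EDM and $Y\in\mathcal E^n(r)$. Moreover, $Y\in\Pi(D)$ if and only if $F_S\ge0$ on $V$.*

**Proof.** Let $r=1$. The matrix

$$-JDJ/2=J\operatorname{Diag}(a\circ a)J+\tfrac1n\|a\|^2J-\tfrac n4J\operatorname{off}(S)J$$

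is positive definite on $V$ by (6). For $x\in V$ we have

$$\sum_{i<j}(x_i-x_j)^4=n\sum_ix_i^4+3\|x\|^4,$$

$$\sum_{i<j}D_{ij}(x_i-x_j)^2=n\sum_ia_i^2x_i^2+3\|a\|^2\|x\|^2-\tfrac n2S[x].$$

Hence $\frac12\|\Delta(xx^T)-D\|^2-\frac12\|Y-D\|^2=nF_S(x)$, which proves the claim.

Let $r=n-2$. Since $a\in V$, we have $a_i^2\le(1-1/n)\|a\|^2$. So $B$ is positive definite by (6). On $V$,

$$-Y[x]/2=2\|a\|^2\|x\|^2-2\langle a,x\rangle^2+S[x].$$

By (6) this form is positive semidefinite with kernel $\mathbb Ra$, so $Y\in\mathcal E^n(n-2)$. Since $\|Y-D\|=4\psi(a)$, formula (4) shows that $Y$ is optimal exactly when $B[x]-2\psi(a)\psi(x)\ge0$ on $V$. Expanding the squares gives

$$F_S(x)=B[x]-2\psi(a)\psi(x)+(\|x\|^2-\|a\|^2)^2.$$

The last term is nonnegative and vanishes on a sphere, and the rest is homogeneous of degree two. The equivalence follows. $\square$

### 4.2 A Minimizer with Sixth-Order Growth

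Let $m\ge1$ and $n\ge2m+5$. In the rest of this section, $f\lesssim g$ and $g\gtrsim f$ mean that $f\le n^Cg$ for an absolute constant $C$. Keeping track of these factors will make the reduction polynomial.

**(a) The configuration.** Let $\lambda:=100m$ and

$$\alpha:=(\underbrace{1,\dots,1}_{2m},\lambda,2\lambda,0,\dots,0)\in\mathbb R^{n-2},\qquad a:=(\alpha,\ -\sigma-e^T\alpha,\ \sigma)\in V,$$

where $\sigma\ge1$ will be fixed below. Throughout this subsection the index $j$ runs over $2m+1,\dots,n-2$. Define

$$\gamma_{2m+1}:=\frac{16(1-\lambda^{-2})}{3\lambda},\qquad\gamma_{2m+2}:=\frac{16\lambda^{-2}-4}{6\lambda},\qquad\gamma_{2m+3}:=-2-\gamma_{2m+1}-\gamma_{2m+2},$$

and let the other $\gamma_j$ be zero. Then $|\alpha_j\gamma_j|\le6$ and

$$\sum_j\gamma_j=-2,\qquad\sum_j\alpha_j\gamma_j=4,\qquad\sum_j\alpha_j^3\gamma_j=16.\tag{9}$$

**(b) The quadratic form.** Introduce linear coordinates $(u,w,d)$ for $z\in\mathbb R^{n-2}$ by

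$$z_{2i-1}=w_i+u_i,\quad z_{2i}=w_i-u_i\quad(i\le m),\qquad d_j=z_j-\gamma_jW,\qquad W:=\sum_{i\le m}w_i .$$

Define

$$S_1[z]:=72\|w\|^2+\sum_j(16\alpha_j^2+1)d_j^2-4\sum_{i\le n-2}\alpha_i^2z_i^2 .$$

For $x\in V$, put $z:=(x_1,\dots,x_{n-2})-\alpha$ and $\delta:=x_n/\sigma-1$. The vector $z-\delta\alpha$ is linear in $x$ and vanishes at $x=a$. Therefore

$$S_0[x]:=S_1[z-\delta\alpha]$$

defines $S_0\in\mathcal S(V)$ with $S_0a=0$. Also $\|S_0\|\lesssim1$, uniformly in $\sigma\ge1$.

**(c) The growth estimate.** Put

$$q:=u\circ u,\quad p:=-6(w-\delta e),\quad\omega:=(p,d,\delta),\quad\zeta:=(q,\omega),\quad\omega_0(q):=(q,0,0).$$

The pair $(u,\omega)$ is an affine coordinate system on $V$ with origin $a$. Both $u$ and $p$ are linear functions of $x$ that vanish at $a$. The function $F_{S_0}$ is even in each $u_i$, so we may write $F_{S_0}(x)=\Phi(\zeta)$.

**Lemma 4.2** *Let $\sigma=n^{C_0}$, where $C_0$ is a sufficiently large absolute integer. Then $\|S_0\|+n\le\|a\|^2/n^2$, and the following hold for $q\ge0$.*

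*(i) If $\delta\ge-1$, then $\Phi(\zeta)\gtrsim\|\omega-\omega_0(q)\|^2+\min\{\|\zeta\|^2,\|\zeta\|^3\}$.*

*(ii) $\Phi(q,\omega_0(q))=O(\|q\|^3)$ as $q\to0$.*

**Proof.** The bound on $\|S_0\|$ follows from $\|a\|\ge\sigma$. Let

$$\phi(z):=\sum_{i\le n-2}(x_i^2-\alpha_i^2)^2+S_1[z]=\sum_{i\le n-2}(z_i^4+4\alpha_iz_i^3)+72\|w\|^2+\sum_j(16\alpha_j^2+1)d_j^2 .$$

(i) Put $s:=q+6w$. The $i$-th pair of coordinates contributes to $\phi$ exactly

$$2\big(s_i^2+\tfrac23s_iw_i^2+w_i^4+\tfrac{16}3q_iw_i^2\big).\tag{10}$$

This is at least $\frac43(s_i^2+w_i^4)+\frac{32}3q_iw_i^2$. Since

$$6|w_i|^3=w_i^2|s_i-q_i|\le\tfrac12(s_i^2+w_i^4)+q_iw_i^2,$$

the contribution (10) is at least $s_i^2+4|w_i|^3$.

The $j$-th coordinate contributes

$$z_j^4+4\alpha_jz_j^3+(16\alpha_j^2+1)d_j^2\ \ge\ d_j^2-32\alpha_j|\gamma_jW|^3 .$$

This is clear if $|z_j|\le2|\gamma_jW|$. Otherwise $|z_j|\le2|d_j|$, and then $z_j^4+4\alpha_jz_j^3\ge-4\alpha_j^2z_j^2\ge-16\alpha_j^2d_j^2$. By Hölder's inequality, the subtracted terms add up to at most

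$$32\cdot6^3\cdot\tfrac54\,\lambda^{-2}m^2\sum_i|w_i|^3\le\sum_i|w_i|^3 .$$

Hence $\phi(z)\ge\|s\|^2+\|d\|^2+3\sum_i|w_i|^3$.

Next consider the linear form $z\mapsto S_1[\alpha,z]$. It is a combination of $W$ and the $d_j$. The coefficient of $W$ is $72-8-4\sum_j\alpha_j^3\gamma_j$, which is zero by (9). Thus $|S_1[\alpha,z]|\lesssim\|d\|$ and $|S_1[\alpha]|\lesssim1$, independently of $\sigma$. For $\delta\ge-1$ we also have $(x_n^2-\sigma^2)^2\ge\sigma^4\delta^2$. Drop the nonnegative terms $\chi$ and $(x_{n-1}^2-a_{n-1}^2)^2$. For large $C_0$ we obtain

$$\begin{aligned}\Phi&\ge\phi(z)-2\delta S_1[\alpha,z]+\delta^2S_1[\alpha]+\sigma^4\delta^2\\&\ge\|s\|^2+\tfrac12\|d\|^2+\delta^2+3\sum_i|w_i|^3 .\end{aligned}$$

Since $s=q-p+6\delta e$, this gives $\Phi\gtrsim\|\omega-\omega_0(q)\|^2+\|w\|^3$. Since $q=s-6w$, we have $\|\zeta\|\lesssim\|\omega-\omega_0(q)\|+\|w\|$. These two bounds prove (i).

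(ii) If $\omega=\omega_0(q)$, then $\delta=0$, $d=0$, $w=-q/6$ and $s=0$. By (9), $e^Tz=0$. So the last two coordinates of $x$ agree with those of $a$, and $\Phi=\phi+\chi$. By (10) and $z_j=\gamma_jW$, we have $\phi=O(\|q\|^3)$. Using $e^Tq=-6W$ and (9) again,

$$\|x\|^2-\|a\|^2=(4W+2e^Tq)+8W+O(\|q\|^2)=O(\|q\|^2),$$

$$\sum_i(x_i^4-a_i^4)=(8W+12e^Tq)+64W+O(\|q\|^2)=O(\|q\|^2).$$

Hence $\chi=O(\|q\|^4)$ for both values of $r$. $\square$

We fix $\sigma$ as in Lemma 4.2. On a ball of radius $\gtrsim1$ there is an expansion

$$\Phi=\Phi_1+\Phi_2+\Phi_3+R,\qquad|R(\zeta)|\lesssim\|\zeta\|^4,$$

where $\Phi_k$ is homogeneous of degree $k$ and has rational coefficients of absolute value $\lesssim1$. For $r=1$ this holds because $\Phi$ is a polynomial of degree at most four. For $r=n-2$, write $\chi=\psi(a)^2(\sqrt{1+\eta}-1)^2$. Here $\eta=\psi(x)^2/\psi(a)^2-1$ is a rational polynomial in $\zeta$, and $1\le\psi(a)^2\lesssim1$. In both cases $\Phi_2$ can be computed in time polynomial in $n$.

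Since $\Phi(0,\omega)\ge0$ near zero, $\Phi_1$ does not depend on $\omega$. Lemma 4.2(ii) then gives $\Phi_1=0$ and $\Phi_2(q,\omega_0(q))=0$. Applying Lemma 4.2(i) to $t\zeta$ and letting $t\downarrow0$ gives $\Phi_2\gtrsim\|\omega-\omega_0(q)\|^2$ for $q\ge0$. In particular, $\Phi_2$ has no cross term between $q$ and $\omega-\omega_0(q)$. The same scaling along $\omega=\omega_0(q)$ bounds $\Phi_3$ from below. Altogether,

$$\Phi_2(\zeta)=H[\omega-\omega_0(q)],\qquad\lambda_{\min}(H)\gtrsim1,\qquad\Phi_3(q,\omega_0(q))\gtrsim\|q\|^3\quad(q\ge0),\tag{11}$$

for a rational symmetric matrix $H$.

### 4.3 Prescribing the Fourth-Order Term

Let $\Gamma$ be the leading $m\times m$ block of $H^{-1}$. For small $A\in\mathcal S^m$ define the symmetric matrix

$$E(A):=A(I-\Gamma A)^{-1}.$$

**Proposition 4.3** *There is an absolute integer $C_1$ with the following property. Let $U\subset\mathbb R^m$ be a subspace and let $\|A\|\le n^{-C_1}$. Then*

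$$S[x]:=S_0[x]+E(A)[p]+\operatorname{dist}(u,U)^2$$

*satisfies (6), and $F_S\ge0$ on $V$ if and only if $A[u\circ u]\ge0$ for all $u\in U$.*

**Proof.** For large $C_1$ we have $\|E(A)\|\le2\|A\|$. Since $u$ and $p$ vanish at $a$, (6) follows from Lemma 4.2.

Put $\omega_A(q):=\omega_0(q)-H^{-1}(Aq,0,0)$. Its first block is $p=(I-\Gamma A)q$, for which $E(A)p=Aq$. Hence the gradient of $\Phi_2+E(A)[p]$ with respect to $\omega$ vanishes at $\omega_A(q)$. The value there is

$$q^TA\Gamma Aq+q^T(I-A\Gamma)Aq=A[q].$$

Let $h:=\omega-\omega_A(q)$ and $H_A:=H+(E(A)\oplus0)$. We obtain

$$F_S=A[q]+\operatorname{dist}(u,U)^2+H_A[h]+\Phi_3+R,\qquad\lambda_{\min}(H_A)\gtrsim1.\tag{12}$$

Suppose that $A[u\circ u]<0$ for some $u\in U$. Along the curve $(tu,\ \omega_A(t^2u\circ u))$, formula (12) gives $F_S=t^4A[u\circ u]+O(t^6)$. This is negative for small $t\ne0$.

Conversely, suppose that $A[u\circ u]\ge0$ on $U$. Since $F_S$ is even, it suffices to consider $x_n\ge0$, that is, $\delta\ge-1$. Let $u'=P_Uu$ and $\nu=\|u-u'\|$. Then $|A[u\circ u]-A[u'\circ u']|\le4\|A\|\|u\|^3\nu$, and so

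$$A[q]+\nu^2\ge-4\|A\|^2\|u\|^6\ge-4m^{3/2}\|A\|^2\|q\|^3 .$$

Also

$$|\Phi_3(\zeta)-\Phi_3(q,\omega_0(q))|\lesssim(\|h\|+\|A\|\|q\|)\|\zeta\|^2 .$$

By (11) and (12), there are $\kappa\gtrsim1$ and $K\lesssim1$, independent of $U$ and of small $A$, such that

$$F_S\ge\kappa(\|h\|^2+\|q\|^3)-K\big(\|A\|\|\zeta\|^3+\|h\|\|\zeta\|^2+\|\zeta\|^4\big)$$

on the ball where the expansion holds. We have $K\|h\|\|\zeta\|^2\le\frac\kappa2\|h\|^2+\frac{K^2}{2\kappa}\|\zeta\|^4$. We also have $\|h\|^2+\|q\|^3\gtrsim\|\zeta\|^3$ for $\|\zeta\|\le1$. Hence there is $\rho\gtrsim1$ such that $F_S\ge0$ whenever $\|A\|\le\rho$ and $\|\zeta\|\le\rho$.

For $\|\zeta\|\ge\rho$, Lemma 4.2(i) gives $\Phi\gtrsim\|\zeta\|^2$, while $F_S\ge\Phi-2\|A\|\|\zeta\|^2$. Increasing $C_1$ makes this nonnegative as well. $\square$

The next lemma restates the known hardness of quartic nonnegativity; see [3]. We include a short proof, which uses repeated squaring as in [17].

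**Lemma 4.4** *Given a rational subspace $U\subset\mathbb R^m$ and a rational $A\in\mathcal S^m$, it is $\exists\mathbb R$-hard to decide whether $A[u\circ u]<0$ for some $u\in U$.*

**Proof.** Take a graph as in Lemma 2.4. Adding bridges does not affect realizability, so we may assume it is connected. Let $x$ collect a scalar $x_0$ and points $x_i\in\mathbb R^2$, with $x_1$ fixed at the origin. The quartic form

$$f(x):=\sum_{\text{edges }ij}(\|x_i-x_j\|^2-x_0^2)^2$$

has a nontrivial zero exactly when the graph is realizable.

By [11], a nonzero minimum of an integer quartic on the unit sphere has absolute value at least $2^{-2^k}$, where $k$ is a fixed polynomial in the input length. So $g(x):=f(x)+(\|x\|^2-1)^2$ has a zero if the graph is realizable, and $g\ge2^{-2^k}/4$ otherwise.

Introduce variables $y=(y_0,\dots,y_k)$ and $y_*$. Put $\varepsilon_0:=y_0-\frac18$, $\varepsilon_i:=y_i-y_{i-1}^2$, and

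$$g_1:=8\|\varepsilon\|^2-y_k^2+64\big(\|y\|^2+y_*^2-\tfrac1{32}\big)^2 .$$

Let $\hat y_i:=8^{-2^i}$. At $y=\hat y$ and a suitable $y_*$, we have $g_1=-\hat y_k^2<0$.

If $\|y\|\le\frac14$, then $|y_i-\hat y_i|\le|\varepsilon_i|+\frac12|y_{i-1}-\hat y_{i-1}|$. Hence $|y_k-\hat y_k|\le2\|\varepsilon\|$ and $g_1\ge-2\hat y_k^2$. If $\|y\|>\frac14$, the last term of $g_1$ is at least $16\|y\|^4\ge y_k^2$, so $g_1\ge0$. Since $2\hat y_k^2<2^{-2^k}/4$, the polynomial $g+g_1$ takes a negative value exactly when the graph is realizable.

The same holds for its homogenization, a quartic form in variables $\xi_i$. The squares of the linear forms $u_{ij}=\xi_i+\xi_j$, $i\le j$, span all quadratic forms. So this quartic form can be written as $A[u\circ u]$, with $u$ ranging over a rational subspace. $\square$

**Theorem 4.5** *Let $r=1$, or let $r=n-2$. Given a rational strict EDM $D$ and a rational $Y\in\mathcal E^n(r)$, it is $\exists\mathbb R$-complete to decide whether $Y\notin\Pi(D)$. It is also $\exists\mathbb R$-complete to decide whether $v_p(D)<t$ for a given rational $t$.*

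**Proof.** Membership is immediate. Take $(U,A)$ from Lemma 4.4, let $n=2m+5$, and scale $A$ by a positive rational number so that $\|A\|\le n^{-C_1}$. The vector $a$, the form $S$ of Prop. 4.3, and the matrices in (7) or (8) are rational and computable in polynomial time. By Lemma 4.1 and Prop. 4.3, $Y\notin\Pi(D)$ exactly when $A[u\circ u]$ takes a negative value on $U$. For the second claim, take $t=\frac12\|Y-D\|^2$. $\square$

We add a remark on [14, Prop. 5.4], which deduces global optimality from "B-stationarity" for a penalty problem when the rank equals $r$. In the May 2013 revision of [14], the penalty term in that notion has the opposite sign to the one in the usual first-order condition. With the usual sign the conclusion fails.

Indeed, for (7), the gradient of $G\mapsto\frac12\|\Delta(G)-D\|^2$ at $aa^T$ annihilates $a$. The gradient of the penalty $\operatorname{tr}G-\lambda_1(G)$ at that point is $J-aa^T/\|a\|^2$. Adding a large multiple of the second matrix to the first gives a positive semidefinite matrix that annihilates $a$. So $Y$ is a KKT point of the penalty problem for all large penalty parameters, whether or not it solves (1).

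## 5 Nonexistence of Exact Semidefinite Duals

**Theorem 5.1** *Let $n\ge26$ and $1\le r\le n-1$. Problem (1) has a semidefinite dual (3) that is exact at every strict EDM if and only if $r=n-1$. Nonexistence already holds for $n\ge15$ when $r=1$, and for $n\ge17$ when $r=n-2$.*

**Proof.** For $r=n-1$ the problem is convex and Slater's condition holds, so $v_d=v_p$ everywhere [14]. Let $r\le n-2$, and suppose that some semidefinite dual is exact at every strict EDM. In each of three cases we show that $\mathrm{COP}_5$ is a shadow, which contradicts Lemma 2.1.

**(a) The case $2\le r\le n-3$.** Consider twelve vectors $g_1,g_2,p_1,\dots,p_5,w_1,\dots,w_5$, subject to

$$\|g_1\|=\|g_2\|=1,\quad\|g_1-g_2\|=\sqrt2,\quad\|p_i-g_1\|=1,\quad\|w_i-g_2\|=\|p_i-w_i\|=\tfrac12 .$$

This is a linkage with $N=18$ and $\ell=12$. In the plane we may take $g_1=(1,0)$ and $g_2=(0,1)$. A suitable $w_i$ exists exactly when $\|p_i-g_2\|\le1$. So the points $p_i$ range independently over the arc

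$$(1-\cos\vartheta,\ \sin\vartheta),\qquad0\le\vartheta\le\pi/2 .$$

Let $\mathcal Q\subset\mathcal S^5$ be the set of Gram matrices of $(p_1,\dots,p_5)$ over all planar realizations. Each $p_i$ is a sum of two bars. Since $n\ge26$, Prop. 3.2 shows that $\mathcal Q$ is an affine image of $\Pi(D)$ for a strict EDM $D$. By Lemma 2.2(ii), $\mathcal Q^*=(\operatorname{conv}\mathcal Q)^*$ is a shadow.

The arc lies in the nonnegative quadrant, so $\mathrm{COP}_5\subset\mathcal Q^*$. Conversely, let $q\ge0$ and take $\vartheta_i=tq_i$. The resulting Gram matrix is $t^2qq^T+O(t^4)$ as $t\downarrow0$. Hence $\mathcal Q^*=\mathrm{COP}_5$.

**(b) The case $r=1$, $n\ge15$.** Use Sect. 4 with $m=5$ and $U=\mathbb R^5$. For $E\in\mathcal S^5$, let $D_E$ be given by (7) with $S[x]=S_0[x]+E[p]$. The matrix $D_E$ is affine in $E$, while $Y=\Delta(aa^T)$ does not depend on $E$. By Lemma 2.2(iii),

$$\mathcal Q:=\{E\in\mathcal S^5:\ D_E\in\mathcal E^n,\ Y\in\Pi(D_E)\}$$

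is a shadow.

By Lemma 4.1 and Prop. 4.3, for all small $A$ we have $E(A)\in\mathcal Q$ exactly when $A\in\mathrm{COP}_5$. The map $A\mapsto E(A)$ fixes $0$ and has the identity as its derivative there. So the tangent cone of $\mathcal Q$ at $0$ is $\mathrm{COP}_5$. Since $\mathcal Q$ is convex, this tangent cone equals $\mathcal Q^{**}$, which is a shadow.

**(c) The case $r=n-2$, $n\ge17$.** Divide the first 17 coordinates into five triples and one pair. Let $L\subset V$ consist of the vectors that sum to zero on each of these six blocks and vanish elsewhere. Put $D_0:=\Delta(J)$ and $D_1:=\Delta(J-P_L)$. Let $\mathcal N$ be a closed ball of strict EDMs centered at $D_0$. For $D\in\mathcal N$ and $j\in\mathbb N$, define

$$\Xi_j(D):=\tfrac12\|D\|^2-v_p(D+jD_1)=\Xi(D+jD_1)-j\langle D,D_1\rangle-\tfrac12j^2\|D_1\|^2 .$$

Fix $t_0>\max_{\mathcal N}\frac12\|D\|^2$. By Lemma 2.2(i), the compact sets $\{(D,t):D\in\mathcal N,\ \Xi_j(D)\le t\le t_0\}$ are shadows, defined by LMIs whose size does not depend on $j$.

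In (4), the term $jD_1$ adds the penalty $j\operatorname{dist}(x,L)^2$ to $B[x]$. The set $\{x\in V:\psi(x)=1\}$ is compact, so $\Xi_j$ decreases to

$$\Xi_\infty(D)=\max\{\tfrac12\|D\|^2-\tfrac12\langle D,\operatorname{off}(xx^T)\rangle^2:\ x\in L,\ \psi(x)=1\}.$$

The convergence is uniform on $\mathcal N$ by Dini's theorem. By Lemma 2.3, the corresponding truncated epigraph of $\Xi_\infty$ is a shadow. As in Lemma 2.2(ii), $\partial\Xi_\infty(D_0)$ is then a shadow.

Let $\mathcal X$ be the set of maximizers at $D_0$. They are the minimizers of $\|x\|^2$ on $\{x\in L:\psi(x)=1\}$. By Danskin's theorem,

$$\partial\Xi_\infty(D_0)=D_0+2\operatorname{conv}\{\|x\|^2\operatorname{off}(xx^T):x\in\mathcal X\}.$$

The norm $\|x\|$ is constant on $\mathcal X$. Also $xx^T$ is a linear function of $\operatorname{off}(xx^T)$, because its rows sum to zero. Hence $\operatorname{conv}\{xx^T:x\in\mathcal X\}$ is a shadow.

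Two or three numbers with sum zero satisfy $\sum x_i^4=\frac12(\sum x_i^2)^2$. So if $\rho_0,\dots,\rho_5$ are the squared norms of the six blocks of $x\in L$, then

$$\psi(x)^2=\Big(\sum_i\rho_i\Big)^2-\tfrac12\sum_i\rho_i^2\le\tfrac{11}{12}\|x\|^4,$$

with equality exactly when all $\rho_i$ agree. Up to a fixed scale factor, $\mathcal X$ therefore consists of the vectors of $L$ whose blocks all have norm one.

Choose an orthonormal basis of the zero-sum space of each block. Let $c_0=\pm1$ be the coordinate of the pair, and let $c_i\in[-1,1]$ be the first coordinate of the $i$-th triple. The vector $q=(c_0-c_i)_{i=1}^5$ is linear in $x$ and ranges over $[0,2]^5\cup[-2,0]^5$. Hence $\operatorname{conv}\{qq^T:q\in[0,2]^5\}$ is a shadow. Its dual cone is $\mathrm{COP}_5$. $\square$

## 6 Conclusion

For $n\ge26$ and $1\le r\le n-2$, every semidefinite dual of the form (3) has a positive gap at some strict EDM. In particular, for 26 points to be placed on a line, in the plane or in space, no fixed level of a sum-of-squares hierarchy is exact on all Euclidean inputs. The zero duality gap theorem of Qi and Yuan must therefore remain conditional under any strengthening of this kind. For each fixed $r\ge2$, recognizing when their own dual is exact is $\exists\mathbb R$-complete.

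We have not tried to minimize the bounds 15, 17 and 26, and the least $n$ at which exact duals cease to exist remains open. The results concern exact optimal values. They do not rule out good approximation guarantees, or exactness for restricted classes of data.
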